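# A Hall Theorem for Mixtures of Wasserstein Balls: A Sharp Coverage Criterion and the AKT Rate for Every Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a mixture of Wasserstein balls (MoWB), the ambiguity set of the federated distributionally robust SVM, contains a given distribution. An obvious necessary condition is that each coalition of clients can afford to transport its own data into that distribution, ignoring all other clients. We prove that this condition becomes sufficient when the radii are multiplied by $\gamma=3.5911\ldots$, the root of $\gamma\log\gamma=\gamma+1$, and that no smaller factor works. The result holds in every complete separable metric space, for any number of clients and any heterogeneity. It yields one radius vector that is $\gamma$-optimal in all $\ell_q$ norms at once. Under density bounds on the population, it also yields coverage at a radius that depends only on the total sample size. Finally, we obtain a new matching theorem. Two uniform $N$-point samples of the unit square admit a lottery over perfect matchings in which *every* point has expected edge length $O(\sqrt{\log N/N})$. This is the Ajtai–Komlós–Tusnády rate for the *average* point. For any higher moment, the larger Leighton–Shor rate is unavoidable.

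## 1 Introduction

A manufacturer that trains a fault classifier on its customers' records usually cannot pool those records, and each customer may hold only a few noisy examples. Ibrahim, Rozas, Gebraeel and Xie (2025) address this by placing a Wasserstein ball around each client's empirical distribution and guarding against all mixtures of members of these balls. The worst-case risk over this MoWB splits across clients. It bounds the true risk whenever the MoWB contains the true distribution $\mathbb P$, an event we call *coverage*.

How large must the radii be? Their guarantee asks each local ball to contain its own client's true distribution. Each radius is then as large as if the client were alone, so the guarantee gains nothing from federation. Their proof notes that coverage can also occur through other decompositions of $\mathbb P$, but does not quantify this effect.

It is not enough that the pooled sample is close to $\mathbb P$. Clients cannot lend each other transport budget, and a cheap pooled plan may place all of its cost on one client. We must decide when a transportation problem can be solved with a separate budget for each source.

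**Contributions.**

1. We give a Hall-type criterion that characterizes coverage up to a universal factor $\gamma$, and prove that $\gamma$ is optimal (Theorems 1 and 2). One transport plan is consequently near-optimal for the average client, the worst-off client, and every $\ell_q$ criterion in between (Corollary 1).
2. We characterize the smallest valid radius for arbitrary client distributions on a bounded space (Proposition 1). For $P\ge2$ features and a population density bounded above and below, radius $O((\log N/N)^{1/P})$ covers for *all* partitions of the $N$ samples, and this order is optimal (Theorem 3).
3. We prove a two-sided criterion for matchings and deduce that the planar average-distance rate is attainable by every point simultaneously (Theorems 4 and 5). This fails for every moment of order $p>1$ (Theorem 6).

## 2 Background and Prior Work

**Distributionally Robust Federated Learning.** For $G$ clients with $N/G$ samples each, Proposition 2 of Ibrahim et al. (2025) uses radii of order at least $(G/N)^{1/P}$ in its large-sample regime. Liu et al. (2026) allow uncertain mixture weights. They obtain coverage when every local ball contains its own distribution, or when one local ball contains all of them. Both arguments use local sample sizes and give only sufficient conditions.

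**Transport with Individual Budgets.** The theorems of Hall and Strassen characterize couplings with a hard limit on every displacement. A MoWB limits conditional mean displacements, which also underlie the weak transport costs of Marton (1996). Scetbon et al. (2021) study a different fairness problem, in which agents with different cost functions divide one transport task.

**Random Matching.** For two uniform $N$-point samples of the square, the optimal average edge length has order $\sqrt{\log N/N}$ (Ajtai, Komlós and Tusnády, 1984; AKT). The optimal longest edge has order $(\log N)^{3/4}/\sqrt N$ (Leighton and Shor, 1989). Armegioiu et al. (2026), on the torus, and Cheng et al. (2026) obtain leading-order asymptotics for these two problems. Holden et al. (2021) bound the distance traveled by a given point, in expectation over the sample. We fix the sample and control its worst point. In dimension $P\ge3$, the longest edge has order $(\log N/N)^{1/P}$ (Shor and Yukich, 1991).

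**Origins of the Techniques.** Randomly shifted geometric thresholds, and the number $3.59$, are familiar from minimum latency (Goemans and Kleinberg, 1998). Splitting a function into Lipschitz layers is standard for Hajłasz–Sobolev spaces (Badr and Dafni, 2010). Our lower bound is inspired by the linearization of Lipschitz maps through averaging (Lindenstrauss, 1964). We use the marginal vectors of Shapley (1971) and the egalitarian construction of Fujishige (1980) and Dutta and Ray (1989). Shortcutting between nested matchings comes from Kalyanasundaram and Pruhs (1993) and Khuller et al. (1994). The Fourier estimate in Lemma 3 follows Bobkov and Ledoux (2021).

## 3 Problem Setting

Let $(\Xi,d)$ be a complete separable metric space. All measures have finite first moments. For two measures of equal mass, $W$ denotes the optimal transport cost for $d$. In classification, $\xi=(x,y)$ and
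$$d(\xi,\xi')=\|x-x'\|+\kappa\mathbf 1_{\{y\ne y'\}},\qquad\kappa>0.\tag{1}$$

Client $g\in[G]$ has a center $\widehat{\mathbb P}_g$ and a fixed weight $\alpha_g>0$, with $\sum_g\alpha_g=1$. For radii $\varepsilon\in\mathbb R_+^G$, the MoWB is
$$\mathcal A_G(\varepsilon)=\Big\{\sum_g\alpha_g\mathbb Q_g:\ W(\widehat{\mathbb P}_g,\mathbb Q_g)\le\varepsilon_g\text{ for all }g\Big\}.$$
We say that $\varepsilon$ *covers* if $\mathbb P\in\mathcal A_G(\varepsilon)$. In that case every nonnegative measurable loss $\ell$ satisfies
$$\mathbb E^{\mathbb P}[\ell]\le\sum_g\alpha_g\sup_{W(\widehat{\mathbb P}_g,\mathbb Q_g)\le\varepsilon_g}\mathbb E^{\mathbb Q_g}[\ell].\tag{2}$$
For the hinge loss, the right side is the FDR-SVM objective of Ibrahim et al. (2025).

Write $\varepsilon^\star$ for the smallest radius that covers when all clients use it. For $S\subseteq[G]$, put
$$\alpha(S)=\sum_{g\in S}\alpha_g,\qquad \mu_g=\alpha_g\widehat{\mathbb P}_g,\qquad \mu_S=\sum_{g\in S}\mu_g.$$

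## 4 Coverage of the MoWB Ambiguity Set

### 4.1 The Coalition Criterion

**Definition 1 (Coalition Cost).** The cost of $S\subseteq[G]$ is
$$c(S)=\inf\{W(\mu_S,\nu):\ 0\le\nu\le\mathbb P,\ \nu(\Xi)=\alpha(S)\}.$$
A vector $\varepsilon\in\mathbb R_+^G$ is *admissible* if $c(S)\le\sum_{g\in S}\alpha_g\varepsilon_g$ for every $S$.

In this definition a coalition shares its budget freely and takes whichever part of $\mathbb P$ it likes. It pays nothing for the clients it displaces.

**Theorem 1 (Coalition Criterion).** *Let $\gamma=3.5911\ldots$ solve $\gamma\log\gamma=\gamma+1$. If $\varepsilon$ covers, then it is admissible. If $\varepsilon$ is admissible, then $\gamma\varepsilon$ covers. In particular,*
$$\max_{S\ne\emptyset}\frac{c(S)}{\alpha(S)}\ \le\ \varepsilon^\star\ \le\ \gamma\max_{S\ne\emptyset}\frac{c(S)}{\alpha(S)}.\tag{3}$$

*Proof.* See Appendix B.2.1.

**Theorem 2 (Optimality of the Constant).** *For every $\gamma'<\gamma$, there are empirical centers and a finitely supported $\mathbb P$ in some $(\mathbb R^m,\|\cdot\|_\infty)$, together with weights and a common radius $\varepsilon$, such that $\varepsilon$ is admissible and $\gamma'\varepsilon$ does not cover.*

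*Proof.* See Appendix B.2.2.

Let $\|\varepsilon\|_{q,\alpha}$ denote the $L^q$ norm with weights $\alpha_g$. Among covering vectors, the smallest value of $\|\varepsilon\|_{1,\alpha}$ is the pooled distance $W(\mu_{[G]},\mathbb P)$. The smallest value of $\|\varepsilon\|_{\infty,\alpha}$ is $\varepsilon^\star$. These objectives conflict by at most a constant factor.

**Corollary 1 (One Plan for All Norms).** *There is a covering vector $\varepsilon^\dagger$ such that $\|\varepsilon^\dagger\|_{q,\alpha}\le\gamma\|\varepsilon\|_{q,\alpha}$ for every covering $\varepsilon$ and every $q\in[1,\infty]$. With equal weights, the same holds for every monotone symmetric norm.*

*Proof.* See Appendix B.2.3.

**Remark 1.** Theorem 1 has no analogue for type-$p$ balls with $p>1$, even when $G=2$. Let $\mathbb P$ be uniform on $\{1,\dots,n\}\subset\mathbb R$. Give the clients the samples $\{0\}$ and $\{1,\dots,n-1\}$, with weights proportional to size. For cost $d^p$ and budgets $\alpha_g\varepsilon_g^p$, the radii $(n^{1/p},0)$ satisfy all coalition inequalities. Yet coverage with $\varepsilon_2=0$ forces $\varepsilon_1\ge n$.

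### 4.2 Out-of-Sample Performance Guarantees

We first place no restriction on the client distributions.

**Proposition 1 (Arbitrary Heterogeneity).** *Let $\Xi$ have diameter at most $D$ and let $\alpha_g=1/G$. Suppose each center is the empirical distribution of $n$ samples, all $nG$ samples being independent. For $\eta\in(0,1)$, set*
$$\bar\varepsilon=\max_{S\neq\emptyset}\frac{\mathbb E\,c(S)}{\alpha(S)},\qquad\Delta=D\sqrt{\frac{\log(4G/\eta)}{2n}}.$$
*Then $\bar\varepsilon-\Delta\le\varepsilon^\star\le\gamma(\bar\varepsilon+\Delta)$ with probability at least $1-\eta$.*

*Proof.* See Appendix B.2.4.

An explicit radius follows from an assumption on the population alone. Individual clients may still have disjoint supports or observe only one label.

**Assumption 1 (Population Density).** Let $\Xi=[0,1]^P\times\mathcal Y$, with $P\ge2$, $|\mathcal Y|\in\{1,2\}$, and the Euclidean norm in (1). The samples $\xi_1,\dots,\xi_N$, $N\ge2$, are independent. The average $\mathbb P$ of their laws has a density in $[1/A,A]$ with respect to Lebesgue measure times counting measure.

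**Theorem 3 (Coverage for Every Partition).** *Under Assumption 1, there is $C=C(P,A,\kappa)$ such that the following holds with probability at least $1-N^{-2}$. For every $G$ and every partition of the samples among $G$ clients, with weights proportional to sample sizes,*
$$\varepsilon^\star\le C(\log N/N)^{1/P}.$$
*Conversely, for i.i.d. uniform samples and $G=N$, we have $\varepsilon^\star\ge c_P(\log N/N)^{1/P}$ with probability tending to one, where $c_P>0$.*

*Proof.* See Appendix B.2.5.

**Remark 2.** The certificate (2) thus holds at a radius independent of $G$, even if the partition is chosen after seeing the data. For $P=2$ and uniform samples, the AKT lower bound shows that a centralized ball needs the same order. For $P\ge3$ and unlabeled uniform samples, the upper bound also follows from Shor and Yukich (1991). Such longest-edge bounds do not give Theorem 3 in the plane. They also fail with labels, since any mismatch in label frequencies forces a move of length at least $\kappa$.

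## 5 Matching Lotteries

Let $X$ and $Y$ be two families of $N$ points in a metric space. A *lottery* is a probability distribution on their perfect matchings. The *load* of a point is the expected length of its edge, where the expectation is over the lottery only.

Take one client for each point of $X$, and let $\mathbb P$ be uniform on $Y$. By Birkhoff's theorem, Theorem 1 and Corollary 1 then describe the attainable loads on $X$. With a common budget, we can control both sides at once.

**Theorem 4 (Two-Sided Criterion).** *Suppose every subfamily $U$ of $X$, and every subfamily $U$ of $Y$, can be matched into the other side with total length at most $\rho|U|$. Then some lottery gives all $2N$ points load at most $25\rho$.*

*Proof.* See Appendix B.2.6.

**Theorem 5 (AKT Rate for Every Point).** *Let $X$ and $Y$ be independent samples of $N\ge2$ i.i.d. uniform points in $[0,1]^2$. With probability at least $1-2N^{-2}$, some lottery gives all $2N$ points load at most $C\sqrt{\log N/N}$, where $C$ is universal.*

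*Proof.* See Appendix B.2.7.

This order is optimal, because the largest load is at least the optimal average edge length. The next result shows that the first moment is the only moment of order $p\ge1$ for which it is attainable.

**Theorem 6 (Higher Moments).** *Let $X=(x_i)$ and $Y$ be as in Theorem 5. Let $\nu$ be either the uniform distribution or the empirical distribution of $Y$. There is a universal $c_0>0$ such that, with probability tending to one, every $p>1$ and all probability measures $\mathbb Q_i$ with $N^{-1}\sum_i\mathbb Q_i=\nu$ satisfy*
$$\max_i\Big(\int\|x_i-z\|^p\,\mathbb Q_i(dz)\Big)^{1/p}\ge c_0\Big(1-\frac1p\Big)\frac{(\log N)^{3/4}}{\sqrt N}.$$

*Proof.* See Appendix B.2.8.

For fixed $p>1$, this matches the Leighton–Shor upper bound. A pooled type-$p$ ball needs only radius $O_p(\sqrt{\log N/N})$ for finite $p$ (AKT). Splitting a planar uniform sample into singletons therefore costs a bounded factor in the radius exactly when $p=1$, among finite $p\ge1$.

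## 6 Conclusions

Coverage by a MoWB is governed by the partial transport costs of coalitions, up to the optimal factor $\gamma$. This gives radii based on the total sample size, simultaneous approximation of all symmetric norms in metric assignment, and an AKT theorem for every point. We do not claim that the constants in Corollary 1 and Theorem 4 are optimal. Our lower bounds concern coverage of the whole distribution, so smaller radii may suffice to certify a particular loss.

# Supplementary Material

## A Additional Background

Besides textbook results, we use the following four facts.

**(F1) Transport duality** (Villani, 2009, Theorem 5.10). For a continuous cost $k\ge0$ on Polish spaces, the optimal transport cost from $\mu$ to $\nu$ is the supremum of $\int u\,d\mu-\int v\,d\nu$ over bounded continuous $u,v$ with $u(x)-v(z)\le k(x,z)$. Also, $W(\mu,\nu)=\sup\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz $\varphi$.

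**(F2) Concentration** (Klein and Rio, 2005, Theorem 1.1). Let the $\xi_i$ be independent, and let $Z=\sup_f\sum_if_i(\xi_i)$ over a countable class. Suppose $\mathbb Ef_i(\xi_i)=0$, $|f_i|\le B$ and $\sum_i\mathbb Ef_i(\xi_i)^2\le\sigma^2$. Then, for $s>0$,
$$\Pr\{Z\ge\mathbb EZ+s\}\le\exp\Big(-\frac{s^2}{2\sigma^2+4B\,\mathbb EZ+3Bs}\Big).$$

**(F3) Combining matchings** (Mendelsohn and Dulmage, 1958). In a bipartite graph, suppose one matching covers a set on the left and another covers a set on the right. Then their union contains a matching that covers both sets.

**(F4) Up-right matching** (Shor, 1986; Rhee and Talagrand, 1988). For $X,Y$ as in Theorem 5, allow a point of $X$ to be matched only to a point of $Y$ that dominates it in both coordinates. With probability tending to one, every such matching leaves at least $c_1\sqrt N(\log N)^{3/4}$ points of $X$ unmatched, where $c_1>0$ is universal.

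## B Proofs

### B.1 Preliminary Lemmas

Let $\Psi$ be the set of nonnegative 1-Lipschitz functions on $\Xi$.

**Lemma 1 (Dual Coalition Cost).** *We have*
$$c(S)=\sup_{\psi\in\Psi}\Big\{\int\psi\,d\mu_S-\int\psi\,d\mathbb P\Big\}.\tag{4}$$
*Moreover, $c$ is nondecreasing and supermodular: $c(S)+c(T)\le c(S\cup T)+c(S\cap T)$.*

*Proof.* Both sides of (4) vanish for $S=\emptyset$. Otherwise, the densities $d\nu/d\mathbb P$ allowed in Definition 1 form a convex weak\*-compact subset of $L^\infty(\mathbb P)$. Lipschitz functions belong to $L^1(\mathbb P)$. By (F1) and Sion's minimax theorem,
$$c(S)=\sup_{\varphi\text{ 1-Lipschitz}}\Big\{\int\varphi\,d\mu_S-\max_\nu\int\varphi\,d\nu\Big\}.$$
The inner maximum selects the upper $\alpha(S)$-fraction of $\varphi$. It therefore equals $\inf_\tau\{\tau\alpha(S)+\int(\varphi-\tau)_+d\mathbb P\}$. Absorbing $\tau$ into $\varphi$ gives
$$c(S)=\sup_\varphi\Big\{\int\varphi\,d\mu_S-\int\varphi_+\,d\mathbb P\Big\}.$$
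Replacing $\varphi$ by $\varphi_+$ does not decrease the objective, which proves (4).

Monotonicity follows from (4). For $\psi,\psi'\in\Psi$, checking each client separately gives
$$\int\psi\,d\mu_S+\int\psi'\,d\mu_T\le\int(\psi\vee\psi')\,d\mu_{S\cup T}+\int(\psi\wedge\psi')\,d\mu_{S\cap T}.$$
The maximum and minimum belong to $\Psi$ and sum to $\psi+\psi'$. This proves supermodularity. ∎

For the next two lemmas, a *cell tree* is a finite rooted tree of Borel sets with root $\Xi$, in which the children of a cell partition it. For a cell $R$, define
$$Z_R(\mu,\nu)=\sup\Big\{\int_R\varphi\,d(\mu-\nu):\ \varphi\text{ is 1-Lipschitz on }R,\ |\varphi|\le\operatorname{diam}R\Big\}.$$

**Lemma 2 (From Cells to Coalitions).** *Let $\mu,\nu$ be probability measures. Suppose the leaves have diameter at most $h$, that $\nu(R)\le\Lambda\nu(R')$ for every child $R'$ of $R$, and that $Z_R(\mu,\nu)\le z\nu(R)$ for every cell. Then, for all $0\le\mu'\le\mu$ and $\psi\in\Psi$,*
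$$\int\psi\,d\mu'-\int\psi\,d\nu\le(h+\Lambda z)\,\mu'(\Xi).$$

*Proof.* Call $R$ *heavy* if $\mu'(R)>\nu(R)$. The root is not heavy. Descend from the root, stopping at a cell if it is a leaf or has a heavy child. The stopping cells partition $\Xi$, and none is heavy.

On a stopping cell $R$, put $\psi_R=\psi-\inf_R\psi$, which takes values in $[0,\operatorname{diam}R]$. Since $\inf_R\psi\ge0$ and $R$ is not heavy,
$$\int_R\psi\,d(\mu'-\nu)\le\int_R\psi_R\,d(\mu'-\nu).$$
For a leaf, the right side is at most $h\mu'(R)$. If $R$ has a heavy child $R'$, it is at most
$$\int_R\psi_R\,d(\mu-\nu)\le z\nu(R)\le\Lambda z\,\nu(R')\le\Lambda z\,\mu'(R).$$
Sum over the stopping cells. ∎

Under Assumption 1, let $\widehat{\mathbb P}$ be the pooled empirical distribution and put $r=(\log N/N)^{1/P}$. Let $K=32A$, and let $\ell_0$ be the power of two in $[Kr,2Kr)$. For large $N$, take as cells $\Xi$ and all sets $Q\times\{y\}$, where $Q$ is a dyadic cube of side at least $\ell_0$. Boundaries are assigned so that children partition their parent. Constants $C$ depend only on $P,A,\kappa$ and may change between lines.

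**Lemma 3 (Discrepancy in All Cells).** *For $N\ge N_0(P,A)$, with probability at least $1-N^{-2}$, every cell satisfies*
$$\tfrac12\mathbb P(R)\le\widehat{\mathbb P}(R)\le2\mathbb P(R),\qquad Z_R(\widehat{\mathbb P},\mathbb P)\le Cr\,\mathbb P(R).\tag{5}$$

*Proof.* Fix a cube cell $R$ of side $\ell\ge\ell_0\ge r$. Since $N\mathbb P(R)\ge32\log N$, Chernoff's bound shows that the first assertion fails with probability at most $2N^{-4}$.

Identify $R$ with $[0,\ell]^P$. Let $(e_k)_{k\in\mathbb N_0^P}$ be its orthonormal cosine basis, and let $\varphi=\sum_ka_ke_k$ be a test function for $Z_R$. Parseval's identity gives
$$\sum_k(1+|k|^2)a_k^2=\|\varphi\|_2^2+(\ell/\pi)^2\|\nabla\varphi\|_2^2\le C\ell^{P+2}.$$
Extend $\varphi$ by even reflections and convolve it with a Gaussian of covariance $r^2I$. This changes it by at most $\sqrt P\,r$ uniformly. It multiplies $a_k$ by $m_k=\exp(-\pi^2|k|^2r^2/(2\ell^2))$. Put $\zeta_k=\int_Re_k\,d(\widehat{\mathbb P}-\mathbb P)$. By Cauchy–Schwarz,
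$$Z_R\le\sqrt P\,r\big(\widehat{\mathbb P}(R)+\mathbb P(R)\big)+\Big(C\ell^{P+2}\sum_k\frac{m_k^2\zeta_k^2}{1+|k|^2}\Big)^{1/2}.$$
Independence and $\mathbb E\widehat{\mathbb P}=\mathbb P$ give $\mathbb E\zeta_k^2\le N^{-1}\int_Re_k^2\,d\mathbb P\le A/N$. Comparison with an integral gives
$$\sum_k\frac{m_k^2}{1+|k|^2}\le C(\ell/r)^{P-2}\log N.$$
Using Jensen's inequality and $\log N/N=r^P$, we obtain $\mathbb EZ_R\le Cr\ell^P$.

The test class is separable in the uniform norm, so (F2) applies. Since $r\le\ell$ and $P\ge2$, we may take
$$B=\frac{2\sqrt P\,\ell}N\le\frac{Cr\ell^P}{\log N},\qquad\sigma^2=\frac{PA\ell^{P+2}}N\le\frac{C(r\ell^P)^2}{\log N}.$$
Thus $\Pr\{Z_R>C'r\ell^P\}\le N^{-4}$ for a sufficiently large $C'$. Recall that $\ell^P\le A\mathbb P(R)$.

For large $N$ there are at most $N$ cells, so a union bound handles all cube cells. For the root, $Z_\Xi\le(1+\kappa)\sum_yZ_{[0,1]^P\times\{y\}}\le Cr$. ∎

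### B.2 Proofs of Theoretical Results

#### B.2.1 Proof of Theorem 1

If $\mathbb P=\sum_g\alpha_g\mathbb Q_g$ witnesses coverage, use $\nu=\sum_{g\in S}\alpha_g\mathbb Q_g$ in Definition 1. This proves admissibility.

Conversely, let $\varepsilon$ be admissible and put $b_g=\alpha_g\varepsilon_g$.

**Step 1: Separation.** Let $\mathcal B$ be the set of $b'\in\mathbb R_+^G$ for which there is a decomposition $\mathbb P=\sum_g\nu_g$ with
$$\nu_g\ge0,\qquad\nu_g(\Xi)=\alpha_g,\qquad W(\mu_g,\nu_g)\le b'_g.$$
The densities of the decompositions with these masses form a convex weak\*-compact subset of $L^\infty(\mathbb P)^G$. By (F1), each $W(\mu_g,\cdot)$ is convex and lower semicontinuous on that set. Hence $\mathcal B$ is closed and convex. It is also nonempty and upward closed.

If $\gamma b\notin\mathcal B$, separation gives $\lambda\ge0$ such that
$$T(\lambda):=\inf_{b'\in\mathcal B}\langle\lambda,b'\rangle>\gamma\langle\lambda,b\rangle.\tag{6}$$
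Since $T$ is nondecreasing, we can increase the coordinates slightly and assume that all $\lambda_g>0$.

The number $T(\lambda)$ is the optimal transport cost from $\sum_g\delta_g\otimes\mu_g$ to $\mathbb P$ for the cost $((g,x),z)\mapsto\lambda_gd(x,z)$. For bounded continuous $v$, define
$$v_t(x)=\inf_z\{v(z)+t\,d(x,z)\},\qquad t>0.$$
By (F1),
$$T(\lambda)=\sup_v\Big\{\sum_g\int v_{\lambda_g}\,d\mu_g-\int v\,d\mathbb P\Big\}.\tag{7}$$
Adding a constant to $v$ leaves the objective unchanged, so assume $\inf v=0$.

**Step 2: Lipschitz layers.** The function $v_t$ is $t$-Lipschitz and nondecreasing in $t$. It satisfies $0\le v_t\le v$, and it tends pointwise to zero as $t\downarrow0$.

Fix $\theta\in[0,1)$. For $k\in\mathbb Z$, set
$$t_k=\gamma^{k+\theta},\qquad\psi_k=v_{t_{k+1}}-v_{t_k}.$$
Each $\psi_k$ is nonnegative and $(\gamma+1)t_k$-Lipschitz. Telescoping gives
$$\sum_k\psi_k\le v,\qquad\sum_{k:\,t_k<\lambda_g}\psi_k\ge v_{\lambda_g}.$$
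Let $S(t)=\{g:\lambda_g>t\}$. By (4) and admissibility, the objective in (7) is at most
$$\sum_k\Big(\int\psi_k\,d\mu_{S(t_k)}-\int\psi_k\,d\mathbb P\Big)\le(\gamma+1)\sum_kt_k\,c(S(t_k))\le(\gamma+1)\sum_gb_g\sum_{k:\,t_k<\lambda_g}t_k.$$
The rearrangements are valid because the $\psi_k$ are nonnegative with bounded sum.

**Step 3: Averaging.** The substitution $t=\gamma^{k+\theta}$ gives
$$\int_0^1\sum_{k:\,t_k<\lambda_g}t_k\,d\theta=\frac{\lambda_g}{\log\gamma}.$$
Therefore $T(\lambda)\le\frac{\gamma+1}{\log\gamma}\langle\lambda,b\rangle=\gamma\langle\lambda,b\rangle$, contradicting (6). So $\gamma b\in\mathcal B$, which means that $\gamma\varepsilon$ covers. ∎

#### B.2.2 Proof of Theorem 2

Put $\omega=1/\gamma$. The equation for $\gamma$ says that $e^{-1-\omega}=\omega$. Checking $s=0$ and the critical point $s=1+\omega$ gives
$$\sup_{s\ge0}|s-\omega|e^{-s}=\omega.\tag{8}$$
We work with unnormalized measures, to which Lemma 1 applies by scaling.

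**Step 1: The space and the measures.** Fix a rational $\delta\in(0,1)$ and an integer $m\ge2$. On $\mathbb R^m$, define
$$t_j=e^{\delta j},\qquad h_j(z)=z_1+\dots+z_j,\qquad\|z\|=\max_{j\in[m]}|h_j(z)|/t_j.$$
This space is isometric to $\ell_\infty^m$, and $h_j$ is $t_j$-Lipschitz. Let
$$F_j=\{z\ge0:\ z_i=0\text{ for }i>j\}.$$

Take a large integer $L$. Below, $o(1)$ refers to $L\to\infty$ with $m,\delta$ fixed. Let $V$ be uniform on $\prod_j[0,L^{-j}]$, and set
$$\sigma_j^+=L^j\operatorname{Law}(V_1,\dots,V_{j-1},L^{-j},0,\dots,0),$$
$$\sigma_j^-=L^j\operatorname{Law}(V_1,\dots,V_{j-1},0,0,\dots,0).$$
Replace each of these by a finitely supported measure on $F_j$ with rational weights and the same mass, at $W$-distance at most $1/L$. Write $D_j\psi=\int\psi\,d(\sigma_j^+-\sigma_j^-)$.

For 1-Lipschitz $\psi$, integration in the $j$th coordinate gives
$$\mathbb E\,\partial_j\psi(V)=L^j\,\mathbb E\big[\psi(V_{<j},L^{-j},V_{>j})-\psi(V_{<j},0,V_{>j})\big].$$
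Setting $V_{>j}$ to zero moves a point by at most $mL^{-j-1}$. Hence
$$|D_j\psi-\mathbb E\,\partial_j\psi(V)|\le(2m+2)/L.\tag{9}$$
By Rademacher's theorem, $\langle\nabla\psi,a\rangle\le\|a\|$ almost everywhere. So, for each fixed $a\in\mathbb R^m$ and uniformly in $\psi$,
$$\sum_ja_jD_j\psi\le\|a\|+o(1).\tag{10}$$

There are $m$ clients. Their measures $\mu_j$ and the target $\nu$ are
$$\nu_j=\sigma_j^++\sigma_j^-,\qquad\mu_j=\nu_j+\delta(\sigma_j^+-\sigma_j^-),\qquad\nu=\sum_j\nu_j.$$
The measures $\mu_j$ and $\nu_j$ are nonnegative, have equal mass, and are supported on $F_j$.

**Step 2: Small admissible budgets.** Let $S_k=\{k,\dots,m\}$ and $S_{m+1}=\emptyset$. For $k\ge2$ and $\psi\in\Psi$, we have $\omega D_{k-1}\psi\le\int\psi\,d\nu_{k-1}$. Therefore
$$\int\psi\,d(\mu_{S_k}-\nu)=\delta\sum_{j\ge k}D_j\psi-\sum_{j<k}\int\psi\,d\nu_j\le\delta\sum_{j\ge k}D_j\psi-\omega D_{k-1}\psi.$$
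Apply (10) to $a=(0,\dots,0,-\omega,\delta,\dots,\delta)$, with $-\omega$ in position $k-1$. For $j\ge k-1$ and $s=\delta(j-k+1)$, we have $h_j(a)=s-\omega$ and $t_j=t_{k-1}e^s$. By (4) and (8),
$$c(S_k)\le\omega/t_{k-1}+o(1).$$
Taking $a=(\delta,\dots,\delta)$ similarly gives $c(S_1)\le1+o(1)$.

Let $\beta_j=c(S_j)-c(S_{j+1})\ge0$, and choose a rational $b_j\in(\beta_j,\beta_j+1/L)$. For every $S$, supermodularity gives
$$c(S)=\sum_{j\in S}\big[c(S\cap S_j)-c(S\cap S_{j+1})\big]\le\sum_{j\in S}\beta_j\le\sum_{j\in S}b_j.\tag{11}$$
Summation by parts gives
$$\sum_jt_jb_j=t_1c(S_1)+\sum_{k=2}^m(t_k-t_{k-1})c(S_k)+o(1)\le e^\delta+m\omega(e^\delta-1)+o(1).\tag{12}$$

**Step 3: A common radius.** Choose a large integer $M$. Add equal atoms at the origin to $\mu_j$ and $\nu_j$ so that both have mass $Mb_j$, and keep $\nu=\sum_j\nu_j$. By (4), no coalition cost increases. The differences $\mu_j-\nu_j$ are unchanged, and the supports remain in $F_j$.

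After normalization by the total mass, (11) says that the common radius $1/M$ is admissible. All weights are rational, so the centers are empirical distributions.

**Step 4: The cost of coverage.** Suppose that radius $\gamma'/M$ covers. Then $\nu=\sum_j\nu_j'$ with $\nu'_j\ge0$ and $W(\mu_j,\nu'_j)\le\gamma'b_j$. We have $h_j=h_m$ on $F_j$, and $h_j\le h_m$ on the support of $\nu$. Thus
$$t_jW(\mu_j,\nu'_j)\ge\int h_j\,d(\mu_j-\nu_j')\ge\int h_m\,d(\mu_j-\nu_j').$$
Sum over $j$ and apply (9) to $h_m/t_m$. This gives
$$\gamma'\sum_jt_jb_j\ge\delta\sum_jD_jh_m=\delta m+o(1).$$
If coverage held for arbitrarily large $L$, then (12) would imply
$$\gamma'\ge\frac{\delta m}{e^\delta+m\omega(e^\delta-1)}.$$
The right side tends to $1/\omega=\gamma$ as first $m\to\infty$ and then $\delta\downarrow0$. For any $\gamma'<\gamma$, suitable $\delta,m,L$ therefore give the required instance. ∎

#### B.2.3 Proof of Corollary 1

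Start with $S_0=\emptyset$. While $S_{j-1}\ne[G]$, choose $S_j\supsetneq S_{j-1}$ to maximize
$$\frac{c(S_j)-c(S_{j-1})}{\alpha(S_j\setminus S_{j-1})}.$$
Call this maximum $\rho_j$, and set $\varepsilon_g^\circ=\rho_j$ on $S_j\setminus S_{j-1}$. The $\rho_j$ are nonnegative. They are nonincreasing, since otherwise $S_{j+1}$ would have been a better choice at step $j$.

For any $S$, put $T_j=S\cap S_j$. Supermodularity and the choice of $S_j$ give
$$c(T_j)-c(T_{j-1})\le c(T_j\cup S_{j-1})-c(S_{j-1})\le\rho_j\,\alpha(T_j\setminus S_{j-1}).$$
Summing over $j$ shows that $\varepsilon^\circ$ is admissible. Hence $\varepsilon^\dagger=\gamma\varepsilon^\circ$ covers.

Let $\varepsilon$ cover and let $\tau\ge0$. The set $\{g:\varepsilon_g^\circ>\tau\}$ is some $S_j$. Since $\varepsilon$ is admissible,
$$\sum_g\alpha_g(\varepsilon_g^\circ-\tau)_+=c(S_j)-\tau\alpha(S_j)\le\sum_g\alpha_g(\varepsilon_g-\tau)_+.\tag{13}$$
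Taking $\tau=0$ proves the case $q=1$. Integrating (13) against $q(q-1)\tau^{q-2}d\tau$ proves the case $1<q<\infty$, and $q=\infty$ follows by a limit. For equal weights, (13) says that $\varepsilon$ weakly majorizes $\varepsilon^\circ$. This gives the comparison for all monotone symmetric norms. ∎

#### B.2.4 Proof of Proposition 1

By (4), $c(S)$ depends on $n|S|$ samples, and changing one changes it by at most $D/(nG)$. McDiarmid's inequality gives
$$\Pr\{|c(S)-\mathbb Ec(S)|>\alpha(S)\Delta\}\le2e^{-2n|S|\Delta^2/D^2}=2\Big(\frac{\eta}{4G}\Big)^{|S|}.$$
The sum over nonempty $S$ is at most $2(e^{\eta/4}-1)\le\eta$. Apply (3) on the complementary event. ∎

#### B.2.5 Proof of Theorem 3

Since $\Xi$ is bounded, increasing $C$ handles $N<N_0$. Otherwise, work on the event (5). Apply Lemma 2 with
$$\mu=\widehat{\mathbb P},\quad\nu=\mathbb P,\quad\Lambda=2^PA^2,\quad z=Cr,\quad h=\sqrt P\,\ell_0.$$
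Every coalition in every partition satisfies $\mu_S\le\widehat{\mathbb P}$. Thus (4) gives $c(S)\le Cr\,\alpha(S)$, and Theorem 1 proves the upper bound.

For the lower bound, fix a small $a>0$. Divide the feature cube into cubes of side $\ell=1/\lceil1/(ar)\rceil$. Put $u=N\ell^P\sim a^P\log N$ and $k=\lceil2\cdot3^Pu\rceil$. For large $N$, a given cube contains exactly $k$ samples with probability
$$\binom Nk\ell^{Pk}(1-\ell^P)^{N-k}\ge(u/k)^ke^{-2u}\ge e^{-C_Pu}\ge N^{-1/2},$$
provided $a$ is small enough in terms of $P$. Multinomial counts are negatively associated. So the probability that all cubes contain fewer than $k$ samples is at most $(1-N^{-1/2})^{N/u}$, which tends to zero.

Let $Q$ be a cube with at least $k$ samples, and let $S$ consist of their clients. The function $\psi(x,y)=(\ell-\operatorname{dist}(x,Q))_+$ belongs to $\Psi$. It satisfies
$$\int\psi\,d\mu_S=\ell\,\alpha(S),\qquad\int\psi\,d\mathbb P\le\ell(3\ell)^P\le\ell\,\alpha(S)/2.$$
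By (3) and (4), $\varepsilon^\star\ge\ell/2$. ∎

#### B.2.6 Proof of Theorem 4

Treat the $2N$ points as distinct vertices, and write $\operatorname{len}_M(v)$ for the length of the edge at $v$ in $M$. By the minimax theorem and continuity, it suffices to find, for any weights $\lambda_v\in(0,1]$, a perfect matching $M$ with
$$\sum_v\lambda_v\operatorname{len}_M(v)\le25\rho\sum_v\lambda_v.\tag{14}$$

Put $U_k=\{v:\lambda_v>5^{-k}\}$, so $U_0=\emptyset$. We construct matchings $M_k$ whose vertex sets $V_k$ are nested and contain $U_k$. Start with $M_0=V_0=\emptyset$ and $n_0=0$.

For $k\ge1$, let $n_k=|V_{k-1}\cup U_k|$. Apply the hypothesis to the two sides of $V_{k-1}\cup U_k$, and combine the resulting matchings by (F3). This gives a matching $M_k$ covering that set, with at most $n_k$ edges and total length at most $\rho n_k$. In particular $|V_k|\le2n_k$, so $n_k\le2n_{k-1}+|U_k|$. Since $n_k\le2N$, the following series converge, and
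$$\sum_{k\ge1}5^{-k}n_k\le\frac53\sum_{k\ge1}5^{-k}|U_k|\le\frac{25}{12}\sum_v\lambda_v.\tag{15}$$

In the multigraph $M_k\cup M_{k-1}$, vertices of $V_{k-1}$ have degree two and vertices of $V_k\setminus V_{k-1}$ have degree one. Each path component begins and ends with an edge of $M_k$, so its endpoints lie on opposite sides. Match these endpoints directly. By the triangle inequality, this gives a perfect matching of $V_k\setminus V_{k-1}$ of length at most $\rho(n_k+n_{k-1})$.

Eventually $V_k$ contains every vertex, so these matchings together form a perfect matching $M$. Vertices outside $V_{k-1}$ have weight at most $5^{1-k}$. Hence
$$\sum_v\lambda_v\operatorname{len}_M(v)\le2\rho\sum_{k\ge1}5^{1-k}(n_k+n_{k-1})=12\rho\sum_{k\ge1}5^{-k}n_k.$$
Now (15) gives (14). ∎

#### B.2.7 Proof of Theorem 5

We may assume $N\ge N_0$. Let $\mu,\nu$ be the two empirical distributions. With probability at least $1-2N^{-2}$, both satisfy (5), with $P=2$, one label, and $\mathbb P$ uniform. On this event, $\nu(R)\le16\nu(R')$ for every child $R'$ of $R$, and
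$$Z_R(\mu,\nu)\le Z_R(\mu,\mathbb P)+Z_R(\nu,\mathbb P)\le Cr\,\nu(R).$$
By Lemmas 1 and 2, every subfamily $U$ of $X$ has a fractional matching into $Y$ of total length at most $Cr|U|$. The bipartite matching polytope is integral, so an ordinary matching achieves the same bound. The argument is symmetric in $X$ and $Y$. Theorem 4 completes the proof. ∎

#### B.2.8 Proof of Theorem 6

Let $\mu,\mu'$ be the empirical distributions of $X,Y$. Put $s_N=(\log N)^{3/4}/\sqrt N$ and $r=\sqrt{\log N/N}$. An *upper set* is a subset of the square that is closed under increasing either coordinate.

By (F4) and the deficiency form of Hall's theorem, with probability tending to one some upper set $U$ has $\mu(U)-\mu'(U)\ge c_1s_N$. Let $H,H'$ be the largest absolute discrepancies of $\mu,\mu'$ from the uniform distribution over upper sets. They are i.i.d., so
$$\Pr\{H<c_1s_N/2\}^2\le\Pr\{H+H'<c_1s_N\}\to0.$$
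For either choice of $\nu$, we may therefore assume that (5) holds for $\mu$ and that some upper set satisfies
$$|\mu(U)-\nu(U)|\ge c_1s_N/3.\tag{16}$$

Let $\beta(x)$ be the distance from $x$ to whichever of $U$ and $[0,1]^2\setminus U$ does not contain it. We claim that
$$\mu\{\beta<t\}\le C(t+r)\qquad\text{for all }t>0.\tag{17}$$
Take a dyadic grid of side $h\in[\ell_0,1]$. If a square contains a point with $\beta<h$, then the $3\times3$ block around it meets both $U$ and its complement. If the block around square $(i,j)$ meets $U$, then the blocks around $(i+k,j+k)$, $k\ge3$, do not meet the complement. Thus each diagonal has at most three such squares, and there are at most $6/h$ in total. By (5), each has mass at most $2h^2$, so $\mu\{\beta<h\}\le12h$. Rounding $\max(t,\ell_0)$ up to a power of two proves (17) for $t\le1$. For $t>1$ it is trivial.

Let $\varepsilon>0$ be any upper bound on the maximum in the theorem. Mass starting at $x_i$ must travel at least $\beta(x_i)$ to enter or leave $U$. Markov's inequality and (17) give
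$$\begin{aligned}
|\mu(U)-\nu(U)|&\le\int\min\{1,(\varepsilon/\beta)^p\}\,d\mu\\
&=\int_\varepsilon^\infty\mu\{\beta<t\}\,\frac{p\,\varepsilon^p}{t^{p+1}}\,dt\ \le\ C\Big(r+\frac p{p-1}\,\varepsilon\Big).
\end{aligned}$$
The constant does not depend on $p$. Since $r=o(s_N)$, comparison with (16) proves the theorem. ∎
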